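\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Bennett's Problem for Heterogeneous Variables up to an Iterated Logarithm: Algorithm and Conditional Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest possible value $P^*$ of $\Prob[X_1+\dots+X_N\ge d]$ over independent centered variables, each with its own upper bound and its own variance bound. The best Chernoff bound and Bentkus' refinement can both exceed $P^*$ by a factor of order $1/\sqrt{P^*}$. We give a deterministic polynomial-time algorithm which, on rational data, returns a valid bound within a factor $C\ln\ln(e^e/P^*)$ of $P^*$, where $C$ is universal. We then prove that no smaller power of this iterated logarithm is achievable in polynomial time, unless NP has randomized quasi-polynomial algorithms. The same threshold governs the certification of a distributionally robust linear chance constraint with nonnegative weights.
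\end{abstract}

\section{Introduction}

The inequalities of Bennett~\cite{Bennett} and Hoeffding~\cite{Hoeffding} control the tail of a sum from a few characteristics of its terms. Given upper bounds $b_k>0$ and variance bounds $\sigma_k^2>0$, the best possible inequality of this kind is
\begin{equation}\label{eq:Pstar}
P^*:=\sup\Big\{\Prob\Big[\sum_{k=1}^N X_k\ge d\Big]\;:\;X_k\text{ independent},\ \E X_k=0,\ X_k\le b_k,\ \E X_k^2\le\sigma_k^2\Big\}.
\end{equation}
This is also the true risk of a distributionally robust chance constraint with independent coefficients~\cite{NS}. Independence makes the maximization nonconvex.

The usual substitute for $P^*$ is a Chernoff bound. Jebara~\cite{Jebara} gives a closed form for heterogeneous data. Jacquet and Zorgati~\cite{JZ}, whose work is our starting point, compute the best Chernoff bound and use it in chance-constrained programs. Exponential bounds miss a factor, which Talagrand~\cite{Talagrand} restored in the Gaussian range. For a common upper bound, Bentkus~\cite{Bentkus} dominates the tail by $e^2/2$ times an interpolated binomial tail. With identical parameters, his bound is therefore optimal up to a constant at the lattice points. His method extends to heterogeneous data~\cite[Theorem~2.2]{Bentkus}, but this optimality does not: the loss can be of order $1/\sqrt{P^*}$ with only two variables (Remark~\ref{rem:loss}). Pinelis~\cite{Pinelis} obtains further refinements from third moments. Problems such as~\eqref{eq:Pstar} have also been approached by finite-dimensional reductions~\cite{OUQ} and by sum-of-squares relaxations~\cite{MTB}, and the complexity of related ambiguity sets is surveyed in~\cite{HRKW}. As far as we know, these works give no polynomial-time bound with a relative guarantee for general heterogeneous data.

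In this paper, we determine how close to $P^*$ an efficiently computable inequality can be. Let
\[
\Lambda(x):=\ln\ln(e^e/x),\qquad 0<x\le1 .
\]
We first construct, for all rational data with $P^*>0$, a bound $U$ that is computable in deterministic polynomial time and satisfies
\begin{equation}\label{eq:main}
P^*\le U\le C\,\Lambda(P^*)\,P^*
\end{equation}
(Theorem~\ref{th:algo}). The constant depends neither on $N$ nor on the data. The proof rests on a description of nearly worst-case distributions (Theorem~\ref{th:structure}). Each variable divides its variance between a full jump to its upper bound and a symmetric noise. Up to the factor in~\eqref{eq:main}, only two patterns are needed. Either the fractions spent on noise sum to at most one, or the noisy variables form a rectangle in the plane of the parameters.

We then show that $\Lambda$ cannot be replaced by $\Lambda^{1-\epsilon}$ for any $\epsilon>0$, unless NP has randomized quasi-polynomial algorithms (Theorem~\ref{th:hard}). The reason is that choosing the noisy variables can encode a maximum independent set problem. Under this complexity assumption, the best achievable loss is thus $\Lambda(P^*)^{1+o(1)}$. By contrast, the tail of a sum of known, finitely supported independent variables can be approximated to any relative precision~\cite{LiShi}.

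Section~\ref{sec:structure} proves the structure theorem. Section~\ref{sec:computing} gives the algorithm and the matching hardness result, and Section~\ref{sec:ccp} turns to chance constraints and confidence bounds. Two auxiliary lemmas are proved in the appendix.

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, and $x(I)=\sum_{k\in I}x_k$ for a vector $x$. The letters $c,C$ denote positive universal constants which may change from line to line. We assume $d\le\sum_k b_k$, which is equivalent to $P^*>0$.

\section{On the exact worst-case tail}\label{sec:structure}

We first normalize the problem. Put
\[
\gamma_k=\frac{\sigma_k^2}{b_k^2},\qquad p_k=\frac{\gamma_k}{1+\gamma_k},\qquad \ell_k=b_k(1+\gamma_k),\qquad t=d+\sum_k p_k\ell_k ,
\]
and order the variables so that $\ell_1\ge\dots\ge\ell_N$. Let $\cC(p)$ be the class of variables $\xi\le1$ with $\E\xi\le p$ and $\E\xi^2\le p$. Then
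\begin{equation}\label{eq:normal}
P^*=\sup\Big\{\Prob\Big[\sum_k\ell_k\xi_k\ge t\Big]\;:\;\xi_k\in\cC(p_k)\text{ independent}\Big\}.
\end{equation}
Indeed, the substitution $\xi_k=p_k+X_k/\ell_k$ gives this problem with $\E\xi_k=p_k$. If $\xi\in\cC(p)$ has a smaller mean, some $\max(\xi,a)$ has mean $p$. It remains in $\cC(p)$, because the second moment does not increase if $a\le0$, and the values lie in $[0,1]$ if $a>0$.

Bennett's two-point distributions correspond to independent Bernoulli variables $B_k$ of means $p_k$. We write
\[
A=\{k:B_k=1\},\qquad T=\ell(A),\qquad w=t-T,\qquad \pi=\Prob[w\le0]\le P^* .
\]
Since $\gamma_k=p_k/(1-p_k)$, every function $f$ satisfies the insertion identity
\begin{equation}\label{eq:insert}
\E[\ind\{k\in A\}f(A)]=\gamma_k\,\E[\ind\{k\notin A\}f(A\cup\{k\})].
\end{equation}

\begin{remark}\label{rem:loss}
Bentkus' bound is $\inf_{h<t}\E(T-h)_+^2/(t-h)^2$. It is at most the Chernoff bound $\inf_{s>0}\E e^{s(T-t)}$ of~\cite{JZ}, because $(1+x/2)_+^2\le e^x$. Take $\ell=(2,1)$, $p=(\rho^2,\rho)$ and $t=1+\sqrt\rho$, with $\rho\le1/4$. Reaching $t$ requires either $\xi_1\ge1/4$, or both $\xi_1\ge\sqrt\rho/2$ and $\xi_2\ge1/2$. Hence $\rho^2\le P^*\le32\rho^2$. However, $\E(T-h)_+^2\ge\frac\rho2(1-h)_+^2+\frac{\rho^2}4$ and $(t-h)^2\le2(1-h)_+^2+2\rho$, so both bounds are at least $\rho/8$.
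\end{remark}

The two-point distributions are nearly extremal as soon as the threshold may move by a fraction of the largest weight. The following lemma is proved in Appendix~\ref{app:round}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\xi_k\in\cC(p_k)$ be independent, $0<\ell_k\le s$ and $0<\delta\le1$. For every real $y$,
\[
\Prob\Big[\sum_k\ell_k\xi_k\ge y+\delta s\Big]\le24\,\delta^{-2}\,\Prob[T\ge y].
\]
\end{lemma}

\subsection{Nearly worst-case distributions}

A \emph{plan} consists of a vector $\theta\in[0,1]^N$ and of nonincreasing left-continuous functions $g_k:(0,\infty)\to\mathbb{R}_+$, where $g_k$ vanishes beyond $\ell_k$ and
\[
\int_0^\infty2u\,g_k(u)\,du\le y_k,\qquad\text{with}\quad m_k:=\theta_k\gamma_k,\quad y_k:=m_k\ell_k^2 .
\]
One should think of $\theta_k$ as the fraction of the variance spent on noise, and of $g_k$ as the tail of that noise. With $G_I(u):=1\wedge\sum_{k\in I}g_k(u)$, the \emph{value} of the plan is
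\[
\Psi(\theta,g):=\E\big[\ind\{w>0,\ \theta(A)\le1\}\,G_{[N]\setminus A}(w)\big].
\]
A \emph{rectangle} is a set $R=\{j:n\le j\le n',\ \gamma_j\le\rho\}$. There are at most $N^3$ nonempty rectangles. A plan is \emph{simple} if $\theta([N])\le1$ or if $\theta$ is the indicator of a rectangle. We define
\[
M:=\pi+\sup\{\Psi(\theta,g):(\theta,g)\text{ simple}\}.
\]
Restricting a plan to a set of indices, or dividing it by $\kappa\ge1$, gives a plan. Therefore
\begin{equation}\label{eq:free}
\E[\ind\{w>0\}\,G_{I\setminus A}(w)]\le\kappa M\qquad\text{whenever }\theta(I)\le\kappa,\ \kappa\ge1 .
\end{equation}

\begin{theorem}[Structure]\label{th:structure}
For all data, $M/25\le P^*\le C\Lambda(P^*)M$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Given a plan, let
\[
\xi_k=B_kB'_k+(1-B_k)\,\varepsilon_kV_k/\ell_k .
\]
Here $B'_k$ is Bernoulli of mean $1-\theta_k/2$, $\varepsilon_k$ is a uniform sign, $V_k\ge0$ satisfies $\Prob[V_k\ge u]=\frac12(1\wedge g_k(u))$ for $u>0$, and all these variables are independent. As $\E V_k^2\le y_k/2$, we have $\xi_k\in\cC(p_k)$.

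Fix $A$ with $w>0$ and $\theta(A)\le1$. With probability at least $1/2$, $B'_k=1$ for all $k\in A$. With probability at least $G_{[N]\setminus A}(w)/3$, some $k\notin A$ has $V_k\ge w$. In that case, with probability at least $1/4$, the first such $k$ has a positive sign and the other noises have a nonnegative sum. Hence $\Psi\le24P^*$.
\end{proof}

The upper bound occupies the rest of this section. Given $\theta$, define on the event $\{w>0\}$
\[
v:=\min\big\{u\ge w:\theta(\{j\in A:\ell_j>u\})\le1\big\},\qquad H:=\{k\notin A:\ell_k>3v\}.
\]
We use two intermediate quantities, in which the suprema range over all plans:
\[
\Phi_1:=\sup\E[\ind\{w>0\}\,G_H(v)],\qquad \Phi_2:=\sup\E\big[\ind\{w>0\}\,(1\wedge y(H)/v^2)^2\big].
\]
The first describes a deficit filled by one noise, and the second a deficit filled by several noises together. We bound $P^*$ by these quantities, then $\Phi_2$ by $\Phi_1$ and $M$, and finally $\Phi_1$ by $M$.

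\subsection{From distributions to plans}

\begin{prop}\label{prop:reduce}
We have $P^*\le C(\pi+\Phi_1+\Phi_2)$.
\end{prop}

\begin{proof}
Let $\xi_k\in\cC(p_k)$ be independent.

\emph{Step 1: a coupling.} Call $k$ \emph{high} if $\xi_k>1/16$, and \emph{low} otherwise. Define $\theta_k$ by $\E[\xi_k^2;\text{high}]=(1-\theta_k)p_k$. High values satisfy $\xi_k\ge\xi_k^2$, so both $\E[\xi_k;\text{low}]$ and $\E[\xi_k^2;\text{low}]$ are at most $\theta_kp_k$. Put $q_k=1\wedge(\theta_kp_k/\Prob[\text{low}])$, with $q_k=1$ if $k$ is never low.

We build the $B_k$ independently for each $k$. If $k$ is high, we declare it \emph{kept} with probability $\xi_k^2$, and then set $B_k=1$. If $k$ is low, we set $B_k=1$ with probability $q_k$, regardless of the value of $\xi_k$. These cases have total probability at most $p_k$, with equality if $q_k<1$. If needed, we also set $B_k=1$ on some high outcomes that are not kept, so that $\E B_k=p_k$.

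Let $Z_k=\ell_k\xi_k\ind\{k\text{ low}\}$. Then
\begin{equation}\label{eq:coupling}
\Prob[k\text{ kept}\mid B_k=1]=1-\theta_k,\qquad \E[Z_k\mid B_k=0]\le m_k\ell_k,\qquad \E[Z_k^2\mid B_k=0]\le y_k .
\end{equation}

\emph{Step 2: stopping.} Let $\lambda=2^{-16}$, and let $J$ be the first index $j$ such that
\[
\sum_{k\le j,\ k\text{ low}}q_k>\lambda\qquad\text{or}\qquad\sum_{k\le j,\ k\text{ high}}(1-\xi_k)\ge1 .
\]
If there is none, set $J=N+1$ and $\ell_J=Z_J=0$. Define
\[
z=t-\sum_{k\le J,\ k\text{ high}}\ell_k-\sum_{k>J}\ell_kB_k,\qquad D=\sum_{k\le J,\ k\text{ high}}\ell_k(1-\xi_k),\qquad W=\sum_{k<J}Z_k .
\]
Conditionally on $(\xi_k)_{k\le J}$, we apply Lemma~\ref{lem:round} to the later variables, with $s=\ell_J$ and $\delta=1/4$. This gives
\[
\Prob\Big[\sum_k\ell_k\xi_k\ge t\Big]\le C\,\Prob[E],\qquad E:=\{W+Z_J\ge z+D-\ell_J/4\}.
\]

Let $\cF$ record which indices $k\le J$ are high, the values of these high variables, and $(B_k)_{k>J}$. It determines $J$, $z$ and $D$. Let $E_0$ be the event that all high $k\le J$ are kept. Given $\cF$, the event $E_0$ and the variables $\xi_k$ and $B_k$ with $k\le J$ low are mutually independent. Since $\ln x\ge-3(1-x)$ on $[1/16,1]$, we have $\Prob[E_0\mid\cF]\ge e^{-12}$. Moreover,
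\begin{equation}\label{eq:wz}
w=z-\sum_{k\le J,\ k\text{ low}}\ell_kB_k\qquad\text{on }E_0 .
\end{equation}
If $z\le0$, or if $J$ is low and $z\le\ell_J$, it follows that $\Prob[w\le0\mid\cF]\ge c$. These cases contribute at most $C\pi$ to $\Prob[E]$.

In the other cases $u:=\max(z,\ell_J)$ is positive, and $E$ implies $W\ge u/2$. If $J$ is high, this follows from $D\ge\ell_J$. If $J$ is low, it follows from $Z_J\le\ell_J/16$ and $z>\ell_J$. If $J=N+1$, it is immediate. We split $W=W'+W''$, where $W'$ collects the indices with $\ell_k>3u$. On $E$, one of the two parts is at least $u/4$.

\emph{Step 3: the part $W''$.} We work conditionally on $\cF$, with the low indices $k<J$ such that $\ell_k\le3u$. They satisfy $\sum q_k\le\lambda$ and $16\xi_k\in\cC(256q_k)$. Lemma~\ref{lem:round} with $s=3u/16$ and $\delta=2/3$ yields
\[
\Prob[W''\ge u/4\mid\cF]\le C\,\Prob\Big[\sum\ell_k\tilde B_k\ge2u\;\Big|\;\cF\Big],
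\]
where the $\tilde B_k$ are independent Bernoulli variables of means $256q_k$. On the last event, the first, third, fifth, \dots\ successes form a set $O$ with $\ell(O)\ge u$, and there are at least $|O|-1$ other successes. Its probability is thus at most
\[
\sum_{\ell(O)\ge u}(256\lambda)^{|O|-1}\prod_{k\in O}256q_k=256\sum_{\ell(O)\ge u}\ \prod_{k\in O}q_k\le512\,\Prob\Big[\sum\ell_kB_k\ge u\;\Big|\;\cF\Big],
\]
where we used $\prod(1-q_k)\ge1/2$. By~\eqref{eq:wz}, this case also contributes at most $C\pi$.

\emph{Step 4: the part $W'$.} Given $\cF$, the event that $E_0$ holds and $B_k=0$ for all low $k<J$ is independent of $W'$ and has probability at least $c$. Every index with $\ell_k>u$ precedes $J$. Hence the remaining contribution is at most $C\pi+C\Prob[E']$, where $E'$ is the event that $w>0$ and, for some $u\ge w$,
\[
\text{all }j\in A\text{ with }\ell_j>u\text{ are kept},\qquad\text{and}\qquad\sum_{k\notin A,\ \ell_k>3u}Z_k\ge u/4 .
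\]
Consider the longest initial segment of $A$ made of kept indices, and let $r$ be the least positive integer that bounds its $\theta$-mass. By~\eqref{eq:coupling}, $\Prob[r=i\mid A]\le e^{1-i}$. Given $A$, the variable $r$ is independent of $(Z_k)_{k\notin A}$.

Fix $A$ and $r=i$, and define $v$ and $H$ with respect to $\theta/i$. On $E'$ we have $u\ge v$, so some partial sum of $(Z_k)_{k\in H}$ reaches $v/4$. We now use the argument of Hoffmann-J{\o}rgensen~\cite{HJ}. Partial sums started at any position have mean at most $y(H)/v$ and variance at most $y(H)$. By Kolmogorov's inequality, they reach $v/12$ with probability at most $576\,y(H)/v^2$; this bound is trivial unless the means are at most $v/24$. If all the $Z_k$ are below $v/12$, reaching $v/4$ requires two successive increases of $v/12$. Therefore
\[
\Prob[E'\mid A,\ r=i]\le\Big(1\wedge\sum_{k\in H}\Prob[12Z_k\ge v\mid B_k=0]\Big)+\big(1\wedge576\,y(H)/v^2\big)^2 .
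\]
By~\eqref{eq:coupling}, the vector $\theta/i$ and the functions $x\mapsto\Prob[12Z_k\ge x\mid B_k=0]/(144i)$ form a plan. Consequently,
\[
\Prob[E']\le\sum_{i\ge1}e^{1-i}\big(144\,i\,\Phi_1+(576\,i)^2\Phi_2\big)\le C(\Phi_1+\Phi_2).\qedhere
\]
\end{proof}

\begin{prop}[Study of $\Phi_2$]\label{prop:phi2}
For every $L\ge3$, $\Phi_2\le C(\Phi_1+M\ln L+e^{-L/8})$.
\end{prop}

\begin{proof}
Fix $\theta$. For $u>0$, let
\[
I_u=\{k:\ell_k>3u\},\qquad Y_u=\sum_{k\in I_u\setminus A}\big(1\wedge Ly_k/u^2\big).
\]
Note that $Y_u$ is a sum of independent variables in $[0,1]$. Call $u$ \emph{cheap} if $\E Y_u\ge L$, or if $y(I_u\setminus A_0)\ge u^2$ for every $A_0\subset I_u$ with $\theta(A_0)\le1$.

Let $u$ be cheap, and take $g_k=(y_k/u^2)\ind_{(0,u]}$ for $k\in I_u$. On $\{w>0,\ v\le u\}$, we have $I_u\setminus A\subset H$ and $\theta(A\cap I_u)\le1$. Hence $G_H(v)\ge1/2$ on this event, except possibly when $\E Y_u\ge L$ and $Y_u<L/2$. Chernoff's inequality gives
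\[
\Prob[w>0,\ v\le u]\le2\Phi_1+e^{-L/8}.
\]
The variable $v$ takes finitely many values. If they are all cheap, we are done. Otherwise, let $u$ be the smallest one that is not cheap. The last display, applied to the preceding value if there is one, handles $\{v<u\}$.

On $\{v\ge u\}$, we have $H\subset I_u\setminus A$. Since $u$ is not cheap, there is a fixed set $A_0$ with $\theta(A_0)\le1$ and $y(I_u\setminus A_0)<u^2$. Moreover, $Y_u\le2L$ outside an event of probability at most $e^{-L/3}$, which we discard. Put
\[
H_1=\{k\in H\cap A_0:y_k\ge u^2/L\},\qquad H_2=H\setminus H_1,\qquad x_k=y_k/v^2 .
\]
Then $|H_1|\le2L$ and $y(H_2)\le3u^2$, so that
\[
x(H_2)^2\le3\sum_{k\in H}\frac{y_ku^2}{v^4},\qquad 1\wedge x(H_1)^2\le4\sum_{k\in H_1}\min(1,x_k,Lx_k^2).
\]
For the second inequality, separate the terms $x_k\ge1/L$ and apply Cauchy--Schwarz to the others.

The functions $s\mapsto y_ku^2/\max(u,s)^4$ and $s\mapsto\min(1,\,y_k/s^2,\,Ly_k^2/s^4)$ have integrals $2y_k$ and $(2+\ln L)y_k$ against $2s\,ds$. After normalization and truncation at $\ell_k$, they define plans. Thus $H_2$ contributes at most $C\Phi_1$. By~\eqref{eq:free} applied to $A_0$, and since $v\ge w$, the set $H_1$ contributes at most $CM\ln L$.
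\end{proof}

\subsection{From plans to simple plans}

Let $R(n,\rho)$ be the shortest initial segment $R$ of $\{j\ge n:\gamma_j\le\rho\}$ with $\gamma(R)\ge2\rho$, or the whole set if there is none. It is a rectangle, and $\gamma(R)\le3\rho$.

\begin{lemma}[Transfer to a rectangle]\label{lem:transfer}
Let $(\theta,g)$ be a plan, $I\subset\{n,\dots,N\}$ with $m(I)\le\rho$, and $R=R(n,\rho)$. Then
\[
\E\big[\ind\{w>0,\ |A\cap R|\le1\}\,G_{I\setminus A}(w)\big]\le3M .
\]
\end{lemma}

\begin{proof}
We split $I$ into three parts, each contributing at most $M$. The indices with $\gamma_k>\rho$ have $\theta$-mass at most $1$, so~\eqref{eq:free} applies. The functions $g_k$ with $k\in I\cap R$ form a simple plan on $R$. If other indices remain, they come after $R$, and $\gamma(R)\ge2\rho$. Let $g$ be the sum of their functions. Giving $g\gamma_j/\rho$ to each $j\in R$ defines a simple plan on $R$. Its functions over $R\setminus A$ sum to at least $g$ whenever $|A\cap R|\le1$.
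\end{proof}

\begin{lemma}[One scale]\label{lem:scale}
Let $x>0$. Suppose that a plan is supported on $I=\{k:x<\ell_k\le3x\}$ and that its functions vanish beyond $x$. Then its value is at most $CM$.
\end{lemma}

\begin{proof}
Let $M_x\le1$ be the supremum of the values of such plans. It suffices to bound each value by $CM+M_x/2$. Put $\kappa=651$. If $\theta(I)\le\kappa$, we use~\eqref{eq:free}. Otherwise, by continuity, there is $\rho>0$ such that the numbers $\tilde m_k=\theta_k(\gamma_k\wedge\rho)$ satisfy $\tilde m(I)=\kappa\rho$.

The set $I_0=\{k\in I:\gamma_k>\rho\}$ has $\theta(I_0)\le\kappa$, so it contributes at most $\kappa M$. Let $g=\sum_{k\in I\setminus I_0}g_k$, for which $\int2u\,g(u)\,du\le9\kappa\rho x^2$. Define the nonincreasing function $f$ by $f=1\wedge g$ on $(0,\infty)$ and $f=1$ elsewhere. It remains to bound
\[
X:=\E[\ind\{\theta(A)\le1\}f(w)].
\]
For $I'\subset I$ with $\tilde m(I')>\rho$, let $\Psi_{I'}$ be the value of the plan that gives $\theta_k$ and $g\tilde m_k/(9\kappa\rho)$ to each $k\in I'$. Since $\tilde m_k\le\rho\theta_k$,
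\begin{equation}\label{eq:redistribute}
\E[\ind\{\theta(A\cap I')\le1\}f(w)]\le\pi+\frac{9\kappa\rho}{\tilde m(I')-\rho}\,\Psi_{I'} .
\end{equation}
If $\theta(I_0)\ge2$, taking $I'=I_0$ and using~\eqref{eq:free} gives $X\le\pi+9\kappa^2M$.

Suppose now that $\theta(I_0)<2$. Let $n$ be the first index for which $I_1=I\cap[n]$ has $\tilde m(I_1)\ge\kappa\rho/3$, and let $I_2=I\setminus I_1$. Then $\tilde m(I_2)\ge(2\kappa/3-1)\rho$ and $\gamma(I_2\setminus I_0)\ge2\rho$. Hence $R=R(n+1,\rho)$ is contained in $I$ and has $\gamma(R)\ge2\rho$. Giving $g\gamma_j/(9\kappa\rho)$ to each $j\in R$ shows that
\[
\E[\ind\{|A\cap R|\le1\}f(w)]\le\pi+9\kappa M .
\]
By~\eqref{eq:insert}, summed over $j\in R$, the rest of $X$ is at most $3\rho Y$, where $Y=\E[\ind\{\theta(A)\le1\}f(w-\ell_n)]$. When $\theta(A)\le1$, we have $m(I_1\setminus A)\ge(\kappa/3-1)\rho=216\rho$. Using~\eqref{eq:insert} again, and then~\eqref{eq:redistribute} with $I'=I_2$, we obtain
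\begin{align*}
216\rho Y&\le\sum_{k\in I_1}\theta_k\gamma_k\,\E\big[\ind\{k\notin A,\ \theta(A)\le1\}f(w-\ell_k)\big]\\
&=\E\Big[f(w)\sum_{k\in I_1\cap A}\theta_k\ind\{\theta(A\setminus\{k\})\le1\}\Big]\\
&\le2\,\E[\ind\{\theta(A\cap I_2)\le1\}f(w)]\le2(\pi+18M_x).
\end{align*}
Thus $3\rho Y\le\pi+M_x/2$, as required.
\end{proof}

\begin{prop}[Study of $\Phi_1$]\label{prop:phi1}
For every $L\ge3$, $\Phi_1\le C(M\ln L+e^{-L})$.
\end{prop}

\begin{proof}
Fix a plan. The \emph{contribution} of a set $I$ is $\E[\ind\{w>0\}G_{H\cap I}(v)]$, which is subadditive in $I$. Define
\[
\mu(n)=\min\{m([n]\setminus A_0):A_0\subset[n],\ \theta(A_0)\le1\}.
\]
By~\eqref{eq:insert},
\begin{equation}\label{eq:charge}
\mu(n)\,\Prob[\theta(A\cap[n])\le1,\ w\le\ell_n]\le\E\Big[\ind\{w\le0\}\sum_{k\in A\cap[n]}\theta_k\ind\{\theta(A\cap[n]\setminus\{k\})\le1\}\Big]\le2\pi .
\end{equation}
The definitions of $v$ and $H$ also show that
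\begin{equation}\label{eq:active}
H\text{ contains some }k\ge n\quad\Longrightarrow\quad\theta(A\cap[n])\le1\ \text{ and }\ w\le v<\ell_n/3 .
\end{equation}

For $0\le i\le i_*:=\lceil\log_2L\rceil$, put $\rho_i=e^{-2^i}$. Let $n_i$ be the first $n$ with $\mu(n)\ge\rho_i$, or $N+1$ if there is none. By~\eqref{eq:charge} and~\eqref{eq:active}, the indices $k\ge n_0$ contribute at most $2e\pi$. The others are divided into the blocks $[n_{i+1},n_i)$, $i<i_*$, and the initial block $[1,n_{i_*})$. Since $\mu(n_i-1)<\rho_i$, we can remove from the block ending at $n_i$ a set of $\theta$-mass at most $1$ so that the remainder $I$ has $m(I)\le\rho_i$. By~\eqref{eq:free}, the removed set contributes at most $M$.

For the initial block, we apply Lemma~\ref{lem:transfer} with $R=R(1,\rho_{i_*})$, together with $\Prob[|A\cap R|\ge2]\le5e^{-2L}$.

For any other nonempty block, put $n=n_{i+1}$ and $x=\ell_n/3$. If $H$ meets $I$, then $v<x$, and so $\theta(\{j\in A:\ell_j>x\})\le1$. By Lemma~\ref{lem:scale}, the indices of $I$ with $\ell_k>x$ contribute at most $CM$. For the remaining indices, let $n'$ be the first index with $\ell_{n'}\le x$, and let $R=R(n',\rho_i)$. By Lemma~\ref{lem:transfer} and~\eqref{eq:active}, they contribute at most
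\[
3M+\Prob[\,|A\cap R|\ge2,\ \theta(A\cap[n])\le1,\ w\le x\,].
\]
Removing two elements of $R$ from $A$ leaves a deficit of at most $3x=\ell_n$. By~\eqref{eq:insert} and~\eqref{eq:charge}, the last probability is at most
\[
\frac{(3\rho_i)^2}{2}\cdot\frac{2\pi}{\mu(n)}\le9\pi ,
\]
because $\mu(n)\ge\rho_{i+1}=\rho_i^2$. Each of these $i_*$ blocks therefore contributes at most $CM$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:structure}]
Propositions~\ref{prop:reduce}, \ref{prop:phi2} and~\ref{prop:phi1} give $P^*\le C_0(M\ln L+e^{-L/8})$ for all $L\ge3$, with a universal $C_0\ge1$. For $L=8\ln(2C_0/P^*)$, the second term is $P^*/2$, and $\ln L\le C\Lambda(P^*)$.
\end{proof}

\section{Computing tail bounds}\label{sec:computing}

From now on, $b_k$, $\sigma_k^2$ and $d$ are rational numbers written in binary. We rely on the following result of Li and Shi~\cite[Theorem~1.1 and Section~2.3]{LiShi}, which builds on approximate counting of knapsack solutions. The tail of a weighted sum of independent Bernoulli variables with rational data can be computed to relative error $\delta$, in deterministic time polynomial in $1/\delta$ and in the input size.

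\subsection{A greedy algorithm}

Let $\Delta$ be a common denominator of $t$ and the $\ell_k$, so that $w>0$ implies $w\ge1/\Delta$. An \emph{atom} is a pair $(k,u)$ with $u=2^{-i}\ell_k\ge1/\Delta$ for some integer $i\ge0$. The number $a$ of atoms is polynomial in the input size. We consider the following problems.
\begin{itemize}
\item For $R=\emptyset$, there are $7a$ slots, each of which can receive any atom.
\item For a nonempty rectangle $R$, every $k\in R$ has $7a$ slots, each of which can receive any atom $(k,u)$.
\end{itemize}
In a possibly partial filling $F$ of the slots, each copy of $(k,u)$ \emph{fires} with probability $1\wedge\gamma_k\ell_k^2/(au^2)$, independently of everything else. The objective is
\[
\Gamma_R(F):=\Prob\big[\,|A\cap R|\le1\text{, and some copy }(k,u)\text{ with }k\notin A,\ u\ge w\text{ fires}\,\big].
\]

\begin{algorithm}[!ht]
\caption{Greedy search for a tail bound}\label{algo}
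\begin{algorithmic}
\Require $b_k$, $\sigma_k^2$, $d$
\State $\hat M\gets$ an estimate of $\pi$, lying in $[\pi/2,\pi]$
\For{$R=\emptyset$ and each nonempty rectangle $R$}
\State $F\gets\emptyset$, \ $s\gets$ the number of slots
\For{each slot}
\State estimate $\Gamma_R(F+\text{atom})$ from below, to relative error $1/(2s)$, for each allowed atom
\State add to $F$ the atom with the largest estimate
\EndFor
\State $\hat M\gets\max(\hat M,\text{ the estimate of }\Gamma_R(F))$
\EndFor
\State $\hat P\gets\hat M/175$
\State \Return a rational $U\in[C_1\Lambda(\hat P)\hat P,\ 2C_1\Lambda(\hat P)\hat P]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:algo}
For a sufficiently large universal constant $C_1$, Algorithm~\ref{algo} runs in deterministic polynomial time and, on all rational data with $d\le\sum_kb_k$, returns $U$ such that
\[
P^*\le U\le C\,\Lambda(P^*)\,P^* .
\]
\end{theorem}

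\begin{proof}
\emph{Running time.} Sort the copies by decreasing $u$. Partition the event defining $\Gamma_R$ according to the value of $A\cap R$ and to the first copy $(k,u)$ that fires with $k\notin A$. There are polynomially many such conditions. Each is an intersection of independent events, one for each index. Given the condition, the $B_j$ are therefore independent with explicit rational means, and the probability of $T\ge t-u$ can be estimated by~\cite{LiShi}.

\emph{Fillings and plans.} Associate with $(k,u)$ the function $\frac{\gamma_k\ell_k^2}{au^2}\ind_{(0,u]}$, which uses a budget $\theta_k=1/a$. Summing over a filling and dividing by $7$ gives a simple plan. Hence $\Gamma_R(F)\le7M\le175P^*$, and $\hat P\le P^*$.

Conversely, take a simple plan. On $[1/\Delta,\infty)$ we have $g_k\le\sum_ug_k(u/2)\ind_{(0,u]}$, where the sum is over the atoms $(k,u)$. Integrating $2x\,g_k(x)$ over the intervals $[u/4,u/2]$ shows that $\sum_uu^2g_k(u/2)\le6y_k$. We can thus fit $\lceil au^2g_k(u/2)/(\gamma_k\ell_k^2)\rceil$ copies of each atom in the slots of the corresponding problem. Since $1-e^{-x}\ge(1\wedge x)/2$, this filling has $\Gamma_R\ge\Psi/2$.

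\emph{Greedy step.} We follow the analysis of Fisher, Nemhauser and Wolsey~\cite{FNW}. As the probability of a union of events, $\Gamma_R$ is monotone and submodular in the copies. Let $F^*$ be an optimal filling. The gain at each slot is at least the gain of adding, at that moment, a new copy of the atom used there by $F^*$, minus $\Gamma_R(F^*)/(2s)$. Summing and using submodularity gives
\[
\Gamma_R(F)\ge\Gamma_R(F^*)-\Gamma_R(F)-\Gamma_R(F^*)/2 .
\]
Thus $\Gamma_R(F)\ge\Gamma_R(F^*)/4$, and $\hat P\ge cM$.

Finally, $\Lambda$ is decreasing and $x\Lambda(x)$ is increasing on $(0,1]$. Theorem~\ref{th:structure} now gives $P^*\le C_1\Lambda(\hat P)\hat P\le C_1\Lambda(P^*)P^*$.
\end{proof}

\subsection{Optimality of the iterated logarithm}

\begin{theorem}\label{th:hard}
Let $0<\epsilon<1$ and $C'>0$. Suppose that a polynomial-time algorithm returns, on all rational data with $P^*>0$, a number $U$ such that $P^*\le U\le C'\Lambda(P^*)^{1-\epsilon}P^*$. Then $\mathrm{NP}\subset\mathrm{BPTIME}\big(2^{(\ln n)^{O(1)}}\big)$.
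\end{theorem}

For a graph on $[n]$, let $A_k$ be the set of neighbours $j>k$ of $k$, and let $A_k^+=A_k\cup\{k\}$. We call the graph \emph{$K$-layered} if it comes with a nondecreasing map $\chi:[n]\to[K]$ that is injective on every $A_k^+$. Its independence number is denoted by $\alpha$.

\begin{prop}[Encoding a graph]\label{prop:graph}
From a $K$-layered graph with $n\ge2$ vertices, one can construct in time $n^{O(K)}$ rational data with $N=2n$, and a rational $\beta>0$, such that
\[
\beta\alpha/4\le P^*\le37\beta\alpha\qquad\text{and}\qquad\ln(1/\beta)\le n^{O(K)} .
\]
\end{prop}

\begin{proof}
We specify the data of~\eqref{eq:normal}, without ordering the weights. The original data are recovered as $b_k=\ell_k(1-p_k)$, $\sigma_k^2=\ell_k^2p_k(1-p_k)$ and $d=t-\sum_kp_k\ell_k$.

Give vertex $j$ the cost $\nu_j=j\,n^{\chi(j)-1}$. Since $A_k^+$ has at most one vertex per layer, for all $j$ and $k$,
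\begin{equation}\label{eq:cost}
\nu(A_k^+\cap[j-1])\le(j-1)n^{\chi(j)-1}+(n-1)\sum_{1\le i<\chi(j)}n^{i-1}=\nu_j-1 .
\end{equation}
Let $Q=10n$ and $\eta=Q^{-10n^2}$. The variable $\xi_j$ of vertex $j$ has $\ell_j=Q^{2j}$ and $p_j=\eta^{\nu_j}$. Put
\[
t_k=\ell(A_k)+\frac{\ell_k}Q,\qquad\omega_k=Q^{-2}\eta^{-\nu(A_k^+)},\qquad t=Q^{2n+1},\qquad\beta=\big(t^2\,\omega([n])\big)^{-2}.
\]
For each $k$ we add a \emph{selector} $\xi'_k$, with weight $t-t_k$ and parameter $\beta\omega_k$.

\emph{Lower bound.} Let $I$ be a maximum independent set. For $k\in I$, let $\xi_k$ take each of the values $\pm1/Q$ with probability $Q^2p_k/2$, and be zero otherwise. Let all other variables be Bernoulli. The expected number of nonzero variables is less than $1/2$. For $k\in I$, consider the event that $\xi'_k=1$, $\xi_k=1/Q$, $\xi_j=1$ on $A_k$, and all other variables vanish. The sum then equals $t$. As $A_k\cap I=\emptyset$, this event has probability at least $\beta/4$. These $\alpha$ events are disjoint.

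\emph{Upper bound.} Take any admissible distributions, and let $S=\sum_{j\le n}\ell_j\xi_j\le t/10$. The probability that two weighted selectors exceed $1$ is at most $(\beta t^2\omega([n]))^2=\beta$. Otherwise, reaching $t$ requires $\xi'_k\ge1/2$ and $S\ge t_k-n$ for some $k$. The tail probability is therefore at most
\begin{equation}\label{eq:select}
\beta+4\beta\sum_k\omega_k\,\Prob[S\ge t_k-n].
\end{equation}
Fix $k$, and let $Z=\{j\le n:\ell_j\xi_j>1\}$. If $S\ge t_k-n$, then $\sum_{j\in Z}\ell_j\xi_j\ge t_k-2n$.

Suppose first that $Z\ne A_k^+$, and let $j$ be the largest element of their symmetric difference. Since $\ell_j/Q-\ell([j-1])>2n$, we must have $j\in Z$. Then~\eqref{eq:cost} gives $\nu(Z)\ge\nu(A_k^+)+1$. As $\Prob[i\in Z]\le p_i\ell_i^2$, this case has probability at most
\[
2^nQ^{4n^2}\eta^{\nu(A_k^+)+1}\le Q^{-2}/\omega_k .
\]

Suppose next that $Z=A_k^+$. Then $\ell_k\xi_k\ge\ell_k/Q-2n+\sum_{j\in A_k}\ell_j(1-\xi_j)$. This forces $\xi_k\ge1/(2Q)$, and $\xi_j\ge1-Q^{-2}$ on $A_k$. Define $\theta_j\in[0,1]$ by $\E[\xi_j^2;\xi_j>1/2]=(1-\theta_j)p_j$. By Markov's inequality, this case has probability at most
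\[
2\,(4Q^2\theta_k+4)\,p_k\prod_{j\in A_k}(1-\theta_j)p_j .
\]

The sum in~\eqref{eq:select} is thus at most $8\sum_k\theta_k\prod_{j\in A_k}(1-\theta_j)+9n/Q^2$. Mark each vertex $j$ independently with probability $\theta_j$. The marked vertices $k$ with no marked vertex in $A_k$ form an independent set, so $\sum_k\theta_k\prod_{j\in A_k}(1-\theta_j)\le\alpha$. Hence~\eqref{eq:select} is at most $37\beta\alpha$.

The size bounds follow from $\nu_j\le n^K$.
\end{proof}

The next lemma provides a gap that is almost as large as the number of layers. It is proved in Appendix~\ref{app:layer}.

\begin{lemma}\label{lem:layer}
Fix $\delta>0$. A randomized quasi-polynomial reduction maps a SAT formula of size $m$ to numbers $r,s$ and to a $K$-layered graph on $n$ vertices, where
\[
s=\Theta\big((\ln m)^{-2/\delta}\big),\qquad K=\lceil s^{-1-2\delta}\rceil,\qquad\ln n=O(s^{-\delta}).
\]
If the formula is satisfiable, then $\alpha\ge rK$. Otherwise, $\alpha\le2srK$ with probability $1-o(1)$.
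\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Apply Lemma~\ref{lem:layer} with $\delta=\epsilon/3$, and then Proposition~\ref{prop:graph}. Since $K\ln n$ is polylogarithmic in $m$, this takes quasi-polynomial time. In the satisfiable case $P^*\ge\beta rK/4$. In the other case $P^*\le74s\beta rK$ with high probability. The ratio of these bounds is $1/(296s)$. In both cases $\Lambda(P^*)=O(K\ln n)=O(s^{-1-\epsilon})$, so $C'\Lambda(P^*)^{1-\epsilon}=o(1/s)$. For large $m$, the value of $U$ therefore decides satisfiability.
\end{proof}

\section{Application to Chance-Constrained Programming}\label{sec:ccp}

For weights $x\in\mathbb{Q}_+^N$ and $d\in\mathbb{Q}$, let $P^*(x,d)$ be the supremum of $\Prob[\sum_kx_kX_k\ge d]$ over the distributions in~\eqref{eq:Pstar}. The distributionally robust chance constraint at a rational level $\tau\in(0,1)$ is
\begin{equation}\label{eq:cc}
P^*(x,d)\le\tau .
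\end{equation}
In the knapsack problem of~\cite{JZ}, $x$ is the selection of items and $d$ is the capacity minus their expected weight. A test is \emph{safe} if it accepts only points that satisfy~\eqref{eq:cc}. It has \emph{loss} $\phi(\tau)$ if it accepts all points with $P^*(x,d)\le\tau/\phi(\tau)$.

\begin{theorem}\label{th:ccp}
\begin{enumerate}
\item[(i)] There is a safe polynomial-time test with loss $C\Lambda(\tau)$.
\item[(ii)] For $0<\epsilon<1$, there is no safe polynomial-time test with loss $O(\Lambda(\tau)^{1-\epsilon})$, unless $\mathrm{NP}\subset\mathrm{BPTIME}\big(2^{(\ln n)^{O(1)}}\big)$.
\item[(iii)] Given a rational $\delta\in(0,1)$, one can compute in time polynomial in the input size, including that of $\delta$, a confidence bound $\hat d$ such that $P^*(x,\hat d)\le\tau$ and $P^*(x,\hat d-\delta)>\tau/(C\Lambda(\tau))$.
\end{enumerate}
\end{theorem}

\begin{proof}
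(i) Discard the zero weights, and apply Algorithm~\ref{algo} to the data $x_kb_k$, $x_k^2\sigma_k^2$ and $d$, with $U=0$ if $d>\sum_kx_kb_k$. Accept when $U\le\tau$. This test is safe. If it rejects, then $\tau<C\Lambda(P^*)P^*\le C\sqrt{P^*}$. Hence $\Lambda(P^*)\le C\Lambda(\tau)$, and $P^*>\tau/(C\Lambda(\tau))$.

(ii) Use the instances from the proof of Theorem~\ref{th:hard}, with $x=(1,\dots,1)$ and $\tau=\beta rK/5$. Satisfiable formulas give $P^*>\tau$. The others give $P^*\le370s\tau$ with high probability, while $\Lambda(\tau)^{1-\epsilon}=o(1/s)$.

(iii) The test rejects $d=0$ and accepts $d=1+\sum_kx_kb_k$. Bisect this interval, keeping a rejected lower end and an accepted upper end, until its length is at most $\delta$. Return the upper end. The claim follows from (i), since $P^*(x,\cdot)$ is nonincreasing.
\end{proof}

Statement (ii) applies to every safe approximation of~\eqref{eq:cc} whose membership problem is polynomial, whether or not it is convex.

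\section{Conclusion and perspectives}

For independent variables with heterogeneous upper bounds and variances, the exact worst-case tail can be bounded in polynomial time up to an iterated logarithm of its inverse. Unless NP has randomized quasi-polynomial algorithms, the exponent of this iterated logarithm cannot be lowered.

These guarantees are theoretical. The constants are large and were not optimized, and we make no claim of numerical improvement at the usual risk levels. The bound certifies a given decision but need not be convex in it, so optimizing over decisions with the same loss is a separate question. It would also be interesting to treat two-sided supports and higher moments.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Let $S=\sum_k\ell_k\xi_k$. We start from Bentkus' comparison~\cite{Bentkus}:
\begin{equation}\label{eq:bentkus}
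\E(S-h)_+^2\le\E(T-h)_+^2\qquad\text{for all real }h .
\end{equation}
By independence, it suffices to check this for one variable $\xi\in\cC(p)$ of weight $1$. For $h<0$, use $\E(\xi-h)^2\le p-2hp+h^2$. For $0\le h\le1$, use $(\xi-h)_+\le(1-h)\xi_+$. For $h>1$, both sides vanish.

Write $F(z)=\Prob[T\ge z]$ and $f=F(y)$. The lemma is trivial if $f=0$ or $f>1/2$. Otherwise, let $x$ be the largest number with $F(x)\ge2f$, and put $u=y-x>0$. We claim that
\begin{equation}\label{eq:switch}
F(x)F(z)\le F(y)F(z-u-s)\qquad\text{for }z\ge y .
\end{equation}
We use path switching, in the spirit of~\cite{KM}. Take two independent copies $T,T'$. Stop at the first index at which the partial sum of $T$ exceeds that of $T'$ by at least $u$, or at the last index if this never happens. Let $D\le u+s$ be the difference at that time. Exchanging all later summands preserves the joint distribution, and produces the pair $(T'+D,\,T-D)$. Suppose that $T\ge z$ and $T'\ge x$. Then $T-D\ge z-u-s$. Moreover $T'+D\ge y$, because either $D\ge u$ or $T'+D=T$. This proves~\eqref{eq:switch}.

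It follows that $F(y+j(u+s))\le2^{-j}f$ for all integers $j\ge0$. Since $\Prob[T>x]\le2f$,
\[
\E(T-x)_+^2\le2fu^2+f(u+s)^2\sum_{j\ge0}2^{-j}(j+2)^2\le24f(u+s)^2 .
\]
By~\eqref{eq:bentkus} and Markov's inequality, $\Prob[S\ge y+\delta s]\le24f(u+s)^2/(u+\delta s)^2\le24f/\delta^2$.\qed

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

We use H{\aa}stad's theorem on amortized free bits~\cite{Hastad}. For every $\delta>0$, SAT has a probabilistically checkable proof with logarithmic randomness, a constant number of queried bits, perfect completeness and constant soundness $s_0<1$, such that each random string has at most $s_0^{-\delta}$ accepting assignments of the queried bits.

Repeat the verifier independently $O(\ln\ln m)$ times to reach soundness $s=\Theta((\ln m)^{-2/\delta})$. The new verifier has $r=m^{O(\ln\ln m)}$ random strings and reads at most $q=O(\ln(1/s))$ bits. Each string has at most $a=s^{-\delta}$ accepting assignments. A \emph{view} is a random string together with an accepting assignment, and $V$ denotes the set of views. As in~\cite{FGLSS}, there are $r$ pairwise consistent views if the formula is satisfiable, and at most $sr$ otherwise. If $|V|<r$, the formula is unsatisfiable, so we may assume $|V|\ge r$. Let $V_x$ be the set of views that read the proof position $x$, and let $n_x=|V_x|$. We consider only positions with $n_x>0$. Note that $\sum_xn_x\le qar$.

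We sparsify the graph of inconsistencies, an idea used in~\cite{Trevisan}. The vertex set is $V\times[K]$, ordered by the second coordinate, which is the layer. Independently for each vertex $(z,i)$ and each $i'>i$, choose uniformly a position $x$ read by $z$, and then a view $z'\in V_x$. Join $(z,i)$ to $(z',i')$ if $z$ and $z'$ disagree at $x$. Every vertex has at most one neighbour in each higher layer and none in its own, so the graph is $K$-layered. Also, $\ln n=O(\ln m\ln\ln m)=O(s^{-\delta})$. If the formula is satisfiable, then $\alpha\ge rK$.

Suppose that it is not, and fix a set $I$ of $h=\lceil2srK\rceil$ vertices. Among the vertices of $I$ that read $x$, let $\mu_x$ be the number taking the less frequent value, with ties broken arbitrarily. Deleting these vertices for all $x$ leaves pairwise consistent views, hence at most $srK$ vertices. Thus $\mu:=\sum_x\mu_x\ge h/2\ge srK$.

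At least $\mu_x(\mu_x-n_x)$ pairs of vertices of $I$ disagree at $x$ and lie in different layers. Each such pair is joined through $x$ with probability at least $1/(qn_x)$. These events are disjoint within one random choice, and the choices are independent. By Cauchy--Schwarz,
\[
\Prob[I\text{ is independent}]\le\exp\Big(-\frac1q\sum_x\Big(\frac{\mu_x^2}{n_x}-\mu_x\Big)\Big)\le\exp\Big(-\frac\mu q\Big(\frac{\mu}{qar}-1\Big)\Big)\le\exp\Big(-\frac h{2q}\Big(\frac{s^{-\delta}}q-1\Big)\Big)
\]
for large $m$. There are at most $(earK/h)^h\le(2a/s)^h$ sets $I$. Since $q^2\ln(2a/s)=o(s^{-\delta})$, a union bound shows that $\alpha<h$, and so $\alpha\le2srK$, with probability $1-o(1)$.\qed

\end{document}
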